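# Optimal Quantization Strategies for Diagonal Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that reads its features from a sensor network sees only a few bits of each, both in training and in use. Du et al. (2016) gave a guarantee for diagonal linear discriminant analysis in this setting. We replace it by a characterization of the achievable error that is tight up to universal constants, for every number of sensors, every profile of signal-to-noise ratios and every bit budget. The prediction loss follows a reverse water-filling formula in which the strongest sensor is replaced by a copy of the second strongest. If the sensors may interact, the strongest sensor drops out of the formula. Our scheme trains in two rounds, with one bit per sensor per sample. The lower bounds hold for arbitrary encoders and for learners that see unquantized data.

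## 1. Introduction

We consider a fusion center that must learn and apply a classifier whose features are measured by $m$ separate sensors. In brain-computer interfaces and wireless networks, transmission uses much of a sensor's energy. We therefore want to know how much accuracy a given number of bits and samples can buy.

Du et al. (2016) studied this question for Diagonal Linear Discriminant Analysis (DLDA). Their main result, Theorem 2 of that paper, reaches error $\mathrm{opt}+O(\epsilon)$ with $O(m\log(1/\epsilon))$ bits per sample and $\widetilde O(1/\epsilon^2)$ samples. The sample size also grows polynomially with the looseness of the initial guesses and with the most extreme signal-to-noise ratio among the sensors. No lower bound is given.

In this work we show that the best achievable error satisfies
$$\ln\frac{\mathrm{err}}{\mathrm{opt}}\asymp\Big(1+\frac1\Delta\Big)\min\Big\{\Delta^2,\ D_*(R)+\frac{m+\rho^2}{n}\Big\}.$$
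Here $n$ is the training size, assumed to exceed a polylogarithmic threshold, and $R$ is the number of bits per test point. The total signal-to-noise ratio is $\Delta^2$, and $\rho^2$ is the part of it outside the strongest sensor. The function $D_*$ is an explicit water-filling expression. The formula gives the excess error when $\Delta$ is bounded and the loss in the error exponent when $\Delta$ is large. The main difficulty is the converse, which must cover arbitrary quantization cells and arbitrary interaction without losing a logarithm.

### 1.1. Related Works

Du et al. (2016), building on Mahzoon et al. (2014), is the closest work. We keep its model, its two training rounds and its use of water-filling, which goes back to Huang & Schultheiss (1963).

Losses of order $4^{-r}$ for $r$-bit quantizers are familiar from high-resolution theory. They are known for detection exponents and divergences (Poor, 1988; Gupta & Hero, 2003; Villard & Bianchi, 2011) and for the squared error of smooth functions (Misra et al., 2011). Those results are asymptotic in the rate. Kazemi et al. (2025) give finite-sample bounds for identically distributed sensors, including sequential protocols. They control the number of sensors needed up to constant factors, which does not resolve the gap between $\mathrm{err}$ and $\mathrm{opt}$. Vaishampayan (2019) analyzes protocols that threshold a sum of uniform variables, with lower bounds in the zero-error case. Hanna et al. (2020) show that designing optimal distributed quantizers for a general classifier is NP-hard. We know of no earlier matching bounds on the Bayes error that hold for all Gaussian instances and all budgets.

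One-bit estimation is well developed (Kipnis & Duchi, 2019; Cai & Wei, 2020; Lau & Scarlett, 2026; Hill & Slawski, 2026), and we claim no novelty for the ingredients of our training stage. It localizes and then refines, as Cai & Wei and Lau & Scarlett do. It uses the random signs of Charikar et al. (2002) and inverts two thresholds as in Kumar & Vatedka (2025).

Our prediction quantizers are companders (Bennett, 1948). The converse borrows two ideas from communication complexity: cut-and-paste (Bar-Yossef et al., 2004) and corruption bounds with an auxiliary "joker" term (Chakrabarti & Regev, 2012).

## 2. Notation and Problem Statement

There are $m\ge2$ sensors. The label $Y$ is uniform on $\{\pm1\}$, and sensor $i$ observes $X_i=Y\mu_i+\sigma_iZ_i$, where the $Z_i$ are standard normal and independent of each other and of $Y$. Put $\theta_i=\mu_i/\sigma_i$. For the analysis only, number the sensors so that $|\theta_1|\ge\dots\ge|\theta_m|$, and let
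$$\Delta=\|\theta\|_2>0,\qquad \rho^2=\sum_{i\ge2}\theta_i^2.$$
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and set $\operatorname{sign}0=1$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are universal.

The Bayes error is $\mathrm{opt}=\Phi(-\Delta)$. For a possibly randomized classifier $g$ with error probability $\mathrm{err}(g)$, define the **loss**
$$\mathcal L(g)=\frac{\Delta}{1+\Delta}\ln\frac{\mathrm{err}(g)}{\mathrm{opt}}.$$
When $\Delta\asymp1$ we have $\mathcal L(g)\asymp\mathrm{err}(g)-\mathrm{opt}$.

In training, each sensor encodes each reading separately, and only the center sees the labels. The center may reconfigure the encoders at no cost. As in Du et al., it has initial guesses $\mu_i^{init}\ge|\mu_i|$ and $\sigma_i^{init}\ge\sigma_i$. Put $B_i=\mu_i^{init}+\sigma_i^{init}$.

For prediction we consider two types of $R$-bit protocol, both possibly randomized.

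- **Parallel.** Sensor $i$ sends an arbitrary $R_i$-bit function of $X_i$, with $\sum_iR_i\le R$. This is the model of Du et al.
- **Interactive.** The sensors write on a public board whose contents determine who writes next. At most $R$ bits are written on every input.

For a vector $a$ and a real $R\ge0$, let
$$D(a;R)=\min\Big\{\sum_ia_i^24^{-r_i}:\ r_i\ge0,\ \sum_ir_i=R\Big\}.$$
For $a\ne0$, the *water level* is the unique $\lambda\in(0,\max_i|a_i|]$ with $\sum_i[\log_2(|a_i|/\lambda)]_+=R$. Then
$$D(a;R)=\sum_i\min(|a_i|,\lambda)^2,\qquad D(a;R+1)\ge D(a;R)/4.\tag{1}$$
The identity is reverse water-filling. The inequality follows by scaling the rates by $R/(R+1)$. Our results involve
$$D_{\rm par}(R)=D\big((\theta_2,\theta_2,\theta_3,\dots,\theta_m);R\big),\qquad D_{\rm int}(R)=D\big((\theta_2,\theta_3,\dots,\theta_m);R\big).$$
We write $D_*$ for the one that matches the type of protocol.

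## 3. Optimal Learning for Quantized DLDA

### 3.1. Quantized Training for DLDA

Fix $\delta\in(0,1/2]$. Every sensor runs the following procedure, so we drop the index $i$.

**First round ($n_1$ samples).** Let $J$ be the largest integer with $C_0(J+1)(J+\ln(m/\delta))\le n_1$, where $C_0$ is a large constant. Divide the samples evenly among the scales $l=0,\dots,J$. At scale $l$, cut $[-B,B]$ into intervals of length $2^{-l}B$, and treat its complement as one more cell.

For each sample the center draws a fresh uniform sign $\chi(I)$ for every cell $I$. The sensor sends the sign of the cell containing $X$. This bit times $\chi(YI)$ has mean $\Pr[YX\in I]$, and averaging gives an estimate $\hat p(I)$. Let $[t_0,t_1]$ be a shortest interval with $\hat p(I)\ge0.1$.

**Second round ($n_2$ samples).** For each $l\in\{0,1\}$, the sensor sends $\mathbf 1\{X\le t_l\}$ on half of the samples. Let $\hat p_l$ be the average of $2\cdot\mathbf 1\{Y=1,\,X\le t_l\}$ over that half, and set
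$$\hat z_l=\Phi^{-1}(\hat p_l),\qquad\hat\sigma=\frac{t_1-t_0}{\hat z_1-\hat z_0},\qquad\hat\mu=t_0-\hat\sigma\hat z_0.$$
If a step is undefined or gives $\hat\sigma\le0$, return $(\hat\mu,\hat\sigma)=(0,1)$.

### 3.2. Quantized Prediction for DLDA

For a scale $\tau$ and a resolution $0<x\le\tau$, put
$$s=1+2^{14}x,\qquad r=\lfloor\log_2(\tau/x)\rfloor,\qquad k=\max(1,2^{r-1}),\qquad \psi(u)=\frac{u}{s\tau+|u|}.$$
The quantizer $q_{\tau,x}(u)$ rounds $\psi(u)$ toward zero to a multiple of $1/k$ and then applies $\psi^{-1}$. It is odd and takes $2k-1\le2^r$ values.

Let $\hat w_i=\hat\mu_i/\hat\sigma_i^2$ and $a_i=|\hat\mu_i|/\hat\sigma_i$. The *leader* is a sensor $j$ with the largest $a_j$, and $a_{(2)}=\max_{i\ne j}a_i$. If $a_{(2)}=0$, the leader sends $\operatorname{sign}(\hat w_jX_j)$ and this is the output.

Otherwise let $\tilde a=(a_i)_{i\ne j}$, with an extra entry $a_{(2)}$ in the parallel case. Let $\lambda$ be the water level of $\tilde a$ at rate $R-1$, and let $x_i=\min(a_i,\lambda)$. Each sensor $i\ne j$ with $a_i>0$ sends $q_{a_i,x_i}(\hat w_iX_i)$. Call the sum of these values $\widehat W$.

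- In the interactive case the leader writes the output, $\operatorname{sign}(\hat w_jX_j+\widehat W)$.
- In the parallel case let $\tau^2=\sum_{i\ne j}a_i^2$, $x_0=\tau\lambda/a_{(2)}$ and $q_0=q_{\tau,x_0}$. The leader reports how many values of $q_0$ lie strictly below $-\hat w_jX_j$. This takes at most $1+\log_2(a_{(2)}/\lambda)$ bits, and it lets the center output $\operatorname{sign}(\hat w_jX_j+q_0(\widehat W))$.

Both protocols are deterministic and use at most $R$ bits. With known parameters they are optimal up to a constant factor on every instance.

**Theorem 1.** *For every $(\mu,\sigma)$, every integer $R\ge1$ and each type of protocol,*
$$\inf_{g}\mathcal L(g)\asymp D_*(R),$$
*where $g$ ranges over all $R$-bit protocols of that type. The protocol above, run with the true parameters, attains the upper bound.*

Our main theorem adds the cost of learning.

**Theorem 2.** *Let $\Gamma=1+\log_2\max_i(B_i/\sigma_i)$. Suppose $n_1\ge C\Gamma(\Gamma+\ln(m/\delta))$ and $n_2\ge C\ln(m/\delta)$. With probability at least $1-\delta$, for every integer $R\ge1$ and each type, the trained protocol $\hat g$ satisfies*
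$$\mathcal L(\hat g)\lesssim\min\Big\{\Delta^2,\ D_*(R)+\frac{(m+\rho^2)\ln(1/\delta)}{n_2}\Big\}.$$

At constant confidence this cannot be improved in a neighborhood of any instance.

**Theorem 3.** *Fix $(\mu,\sigma)$, integers $n,R\ge1$, and any learner that maps $n$ unquantized labeled samples to an $R$-bit protocol of a given type. There is a model $(\mu',\sigma')$, with $|\mu_i'-\mu_i|\le\sigma_i/\sqrt n$ and $|\sigma_i'-\sigma_i|\le\sigma_i/\sqrt n$ for all $i$, under which the learner's output satisfies*
$$\mathcal L(\hat g)\gtrsim\min\Big\{\Delta^2,\ D_*(R)+\frac{m+\rho^2}{n}\Big\}$$
*with probability at least $1/7$. Both sides are evaluated at $(\mu',\sigma')$.*

For comparison with Du et al., we state a consequence in their terms.

**Corollary 4.** *Under the assumptions of Theorem 2, let $\epsilon\in(0,1)$ and suppose*
$$n_2\ge \frac{C(1+m/\Delta^2)\ln(1/\delta)}{\epsilon},\qquad R\ge\frac m2\log_2\frac C\epsilon.$$
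*Then the parallel protocol has $\mathrm{err}(\hat g)\le\mathrm{opt}+\epsilon$ with probability at least $1-\delta$.*

The training requirements compare as follows, with constants omitted. Note that $m/\Delta^2\le\max_i\theta_i^{-2}$.

| | Du et al., Theorem 2 | Corollary 4 |
|---|---|---|
| Bits per sensor per sample | $\log(1/\epsilon)$ or more | $1$ |
| Dependence of $n_1$ on $B_i/\sigma_i$ | fourth power | squared logarithm |
| $n_2$ | $\epsilon^{-2}\log^2\frac m\epsilon\,\log\frac m\delta\,\max_i(\theta_i^4+\theta_i^{-4})$ | $\epsilon^{-1}(1+m/\Delta^2)\log\frac1\delta+\log\frac m\delta$ |

All proofs are in the appendices.

## 4. Examples

### 4.1. Equal Sensors

If all the $|\theta_i|$ are equal, then $D_{\rm par}=\Delta^24^{-R/m}$ and $D_{\rm int}\asymp\Delta^24^{-R/(m-1)}$. For $\Delta=1$, the least budget that achieves excess error $\epsilon$ is $\frac m2\log_2(1/\epsilon)\pm O(m)$ for parallel protocols. With interaction it is $\frac{m-1}2\log_2(1/\epsilon)\pm O(m)$. For $\Delta\ge1$, the least parallel budget that achieves $\mathrm{err}\le2\,\mathrm{opt}$ is $m\log_2\Delta\pm O(m)$.

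### 4.2. Sensors of Decaying Relevance

The simulations of Du et al. use $\theta_i=i^{-p}$ with $p\in\{1,1.2,2\}$. For these models and $1\le R\le m$, the optimal excess error is of order $R^{1-2p}$, independently of $m$. For the upper bound on $D_*$, take $r_i=p[\log_2(k/i)]_+$ with $k=\max(1,\lfloor R/(2p)\rfloor)$. For the lower bound, take $k=\min(R,m-1)$. By convexity, the first $k$ entries contribute at least $k(k+1)^{-2p}4^{-R/k}$.

## 5. Conclusion

We have determined the loss of quantized DLDA up to universal constants, with and without interaction. The constants in our proofs are very large, and we have not tried to reduce them. We do not claim that the first-round sample size or the dependence on $\delta$ is optimal. Our converse counts bits in the worst case. Budgets on the expected number of bits, and correlated features, are left open.

## A. A Formula for the Loss

View a classifier as a function of the standardized features $X_i/\sigma_i$. Let $\gamma$ and $\gamma_1$ be the standard Gaussian measures on $\mathbb R^m$ and $\mathbb R$, and let $S(z)=\langle\theta,z\rangle$. Unless stated otherwise, $\mathbf E$ is taken over $Z\sim\gamma$ and the randomness of $g$. Define
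$$\mathcal J(g)=\Delta\,\mathbf E\big[\sinh|S|\,;\ gS<0\big].$$

**Lemma 5.** *Every classifier satisfies*
$$\mathrm{err}(g)/\mathrm{opt}\asymp(1+\Delta)\,\mathbf Ee^{-gS}\qquad\text{and}\qquad\mathcal L(g)\asymp\ln(1+\mathcal J(g))\le2\Delta^2.$$

*Proof.* The two classes have densities $e^{\pm S-\Delta^2/2}$ with respect to $\gamma$, so $\mathrm{err}(g)=\frac12e^{-\Delta^2/2}\mathbf Ee^{-gS}$. Also $\mathbf Ee^{-|S|}=2e^{\Delta^2/2}\Phi(-\Delta)\asymp1/(1+\Delta)$. This gives the first claim, and also
$$\mathrm{err}(g)/\mathrm{opt}-1\asymp(1+1/\Delta)\,\mathcal J(g).\tag2$$
By Cauchy–Schwarz, $\mathcal J\le\Delta\,\mathbf E[|S|\cosh S]\le\Delta^2e^{\Delta^2}\le e^{2\Delta^2}-1$. If $\Delta\ge1$, then (2) gives $\mathcal L\asymp\ln(1+\mathcal J)$ directly. If $\Delta\le1$, both sides of (2) are bounded, so $\mathcal L\asymp\mathcal J\asymp\ln(1+\mathcal J)$. ∎

We will also use Bernoulli's inequality: for $y\ge0$, we have $1+A(e^y-1)\le e^{Ay}$ if $A\ge1$, and the reverse if $0\le A\le1$.

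## B. Proof of the Upper Bound in Theorem 1

Let $M=2^{10}$ and $h_x(y)=x(s+y^2/s)$, where $s=1+16Mx$ as in Section 3.2. Between $q_{\tau,x}(u)$ and $u$ we have $\psi'\ge s\tau/(s\tau+|u|)^2$. Since $k\ge\tau/(4x)$,
$$|q_{\tau,x}(u)-u|\le\min\{|u|,\ 8h_x(u/\tau)\}.\tag3$$

**Lemma 6.** *Let $x\ge0$, and let $G$ be a linear form in $Z$ with variance one. Then*
$$\mathbf E\cosh(Mh_x(G))\le e^{Cx^2},\qquad \Delta\,\mathbf E\big[\sinh|S|\,;\ |S|\le Mh_x(G)\big]\le2(e^{Cx^2}-1).$$

*Proof.* Assume $x>0$. Write $Mh_x(G)=\alpha+\beta G^2$, so that $\alpha=Mx(1+16Mx)$ and $4\beta\le\min(4Mx,1/4)$. Let $\Xi=\alpha+4\beta\mathsf E$, where $\mathsf E$ is a standard exponential variable.

For $x\le1$, the bound $\cosh y-1\le y^2e^y$ gives $\mathbf E\cosh\Xi\le1+Cx^2$. For $x\ge1$, we have $\mathbf E\cosh\Xi\le\frac43e^\alpha$. So $\mathbf E\cosh\Xi\le e^{Cx^2}$ in both cases. The first claim follows because $4\mathsf E$ stochastically dominates $G^2$.

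Let $\bar F(y)=\Pr[\Xi\ge y]=e^{-(y-\alpha)_+/(4\beta)}$. On the event $|S|\le\alpha+\beta G^2$ we have $1\le e^{G^2/4}\bar F(|S|)$. The measure $e^{G^2/4}\gamma/\sqrt2$ is a centered Gaussian law with covariance at least the identity. Under it, $S$ has density at most $\phi(0)/\Delta$. The second quantity is therefore at most
$$2\sqrt2\,\phi(0)\int_0^\infty\sinh(y)\bar F(y)\,dy\le2(\mathbf E\cosh\Xi-1).\qquad∎$$

**Proposition 7.** *Fix the estimates and put $v_i=\hat w_i\sigma_i$. Suppose that $|v_i|\le2a_i$ for all $i$, and that $\theta_i^2\le\frac34\Delta^2$ for all $i\ne j$. Then for every $t\in[1/2,2]$, the protocol of Section 3.2 satisfies*
$$\mathcal L\lesssim\|tv-\theta\|^2+D(\tilde a;R).$$

*Proof.* In standardized coordinates, sensor $i$ quantizes $v_iZ_i$. Let $\xi_i$ be its quantization error, for $i\ne j$. Under $\gamma$ these errors are independent and symmetric, and (3) gives $|\xi_i|\le32h_{x_i}(Z_i)$. (If $a_i=0$, take $\xi_i=x_i=0$. If $a_{(2)}=0$, or in the interactive case, take $x_0=0$.) Since $a_i\lambda/a_{(2)}\le x_i$, (1) gives
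$$x_0^2\le\sum_{i\ne j}x_i^2\le D(\tilde a;R-1)\le4D(\tilde a;R),$$
where the sum is over sensors.

Split the sensors $i\ne j$ into two groups, each with $\sum\theta_i^2\le\frac34\Delta^2$. If one of them has $\theta_i^2\ge\Delta^2/4$, it forms a group alone. Otherwise, fill the first group until its sum reaches $\Delta^2/4$ or no sensor remains. Let $\xi'$ and $\xi''$ be the sums of the $\xi_i$ over the two groups.

Write $W=\sum_{i\ne j}v_iZ_i$ as a multiple of a linear form $G$ of variance one. In the parallel case $|W|\le2\tau|G|$. If $|\widehat W|\le2|W|$, then (3) gives $|q_0(\widehat W)-\widehat W|\le128h_{x_0}(G)$. Otherwise it gives $|q_0(\widehat W)-\widehat W|\le|\widehat W|\le2|\widehat W-W|$. So for either type, the output is the sign of a score $\widehat S$ with
$$|\widehat S-\langle v,Z\rangle|\le3|\xi'|+3|\xi''|+128h_{x_0}(G).$$
Put $x'=\|tv-\theta\|$. Then $|\langle tv-\theta,Z\rangle|=x'|G'|\le h_{x'}(G')$ for another linear form $G'$ of variance one.

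If $gS<0$, then $|S|\le|t\widehat S-S|$, and hence
$$|S|\le\max\{24|\xi'|,\ 24|\xi''|,\ Mh_{x_0}(G),\ Mh_{x'}(G')\}.$$
Given the coordinates in the first group, $S$ is Gaussian with variance at least $\Delta^2/4$, so its density is at most $1/\Delta$. Therefore
$$\Delta\,\mathbf E[\sinh|S|;\,|S|\le24|\xi'|]\le2(\mathbf E\cosh24\xi'-1)=2\Big(\prod_i\mathbf E\cosh24\xi_i-1\Big),$$
with the product over that group. The same holds for $\xi''$.

Applying Lemma 6 to all four events gives $\mathcal J\le8(e^{Cy}-1)$, where $y=x'^2+D(\tilde a;R)$. Lemma 5 and Bernoulli's inequality finish the proof. ∎

With the true parameters, $v=\theta$ and $D(\tilde a;R)=D_*(R)$. Taking $t=1$ proves the upper bound in Theorem 1.

## C. Proofs of Theorem 2 and Corollary 4

**First round.** The assumption on $n_1$ gives $J\ge\log_2(B_i/\sigma_i)$ for all $i$. There are at most $m2^{J+2}$ intervals in total. By Hoeffding's inequality, all the $\hat p(I)$ are within $0.05$ of their means with probability at least $1-\delta/3$. Condition on such an outcome.

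For each sensor, $YX\sim N(\mu,\sigma^2)$, and some scale has length in $(\sigma/2,\sigma]$. At that scale an interval containing $\mu$ has mass at least $\Phi(1/2)-1/2>0.19$. So the selected interval exists, has length at most $\sigma$, and has mass at least $0.05$. It follows that $z_l=(t_l-\mu)/\sigma$ satisfy $|z_l|\le3$ and $z_1-z_0\ge1/8$.

**Second round.** For sensor $i$, let $\eta_i=\max_l|\hat p_l-\Phi(z_l)|$. Hoeffding's inequality gives $\mathbf Ee^{cn_2\eta_i^2}\le2$, with the expectation over the training data. Put
$$\omega_1=1+\rho^2,\qquad\omega_i=1+\theta_i^2\ \ (i\ge2),\qquad T=\frac{(m+\rho^2)\ln(1/\delta)}{n_2}.$$
By Jensen's inequality, the same exponential moment bound holds for $\sum\omega_i\eta_i^2/\sum\omega_i$. So with probability at least $1-2\delta/3$,
$$\max_i\eta_i\le c_0\qquad\text{and}\qquad\sum_i\omega_i\eta_i^2\le CT,$$
where $c_0$ is a small constant of our choice. Work on this event.

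We have $\hat\sigma/\sigma=(z_1-z_0)/(\hat z_1-\hat z_0)$ and $(\hat\mu-\mu)/\sigma=z_0-\hat z_0\hat\sigma/\sigma$. Since $\Phi^{-1}$ is Lipschitz on $[\Phi(-4),\Phi(4)]$, both $|\hat\sigma_i/\sigma_i-1|$ and $|\hat\mu_i-\mu_i|/\sigma_i$ are at most $C\eta_i$. Hence $|v_i|\le2a_i$ and
$$|v_i-\theta_i|+\big|a_i-|\theta_i|\big|\le C(1+|\theta_i|)\eta_i.\tag4$$

**The loss.** By Lemma 5, $\mathcal L\lesssim\Delta^2$ always. So we may assume $T\le c_1\Delta^2$ for a small constant $c_1$. Then (4) bounds $\|v-\theta\|^2$ and $\|a-|\theta|\|^2$ by $C(T+c_0^2\Delta^2)\le\Delta^2/64$. A sensor with $\theta_i^2>\frac34\Delta^2$ then has $a_i>0.74\Delta$, while every other $a_{i'}$ is at most $0.625\Delta$. Such a sensor is the leader, so Proposition 7 applies.

If $|\theta_1|\le\rho$, take $t=1$, and (4) gives $\|tv-\theta\|^2\lesssim T$. Otherwise take $t=\theta_1/v_1\in[1/2,2]$. The first coordinate of $tv-\theta$ vanishes, and
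$$|t-1|\rho\lesssim(1+|\theta_1|)\,\eta_1\,\rho/|\theta_1|\le(1+\rho)\eta_1.$$
Thus $\|tv-\theta\|^2\le8\sum_{i\ge2}(v_i-\theta_i)^2+2(t-1)^2\rho^2\lesssim T$ again.

Finally, $a_i\le2|\theta_i|+C\eta_i$. Sorting is monotone and is a contraction in $\ell_2$. So the $i$-th largest entry of $a$ is at most $2|\theta_i|+b_i$, for a vector $b$ with $\|b\|^2\lesssim T$. Using the rates that are optimal for $D_*(R)$, we get $D(\tilde a;R)\le8D_*(R)+4\|b\|^2$. This proves Theorem 2. ∎

For Corollary 4, equal rates give $D_{\rm par}(R)\le\Delta^24^{-R/m}$. So $\mathcal L\le c\epsilon\Delta^2$, where $c$ can be made as small as we like. Then $y=\ln(\mathrm{err}/\mathrm{opt})\le c\epsilon(\Delta+\Delta^2)$, and $\mathrm{err}-\mathrm{opt}\le e^{-\Delta^2/2}ye^y\le\epsilon$. ∎

## D. Proof of the Lower Bound in Theorem 1

A *box* is a product $A=A_1\times\dots\times A_m$ of Borel sets.

**Proposition 8.** *Let $R\ge0$. If $g$ is constant on each part of a partition of $\mathbb R^m$ into at most $2^R$ boxes, then $\mathcal L(g)\gtrsim D_{\rm int}(R)$.*

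### D.1. Reduction to Proposition 8

A lower bound on $\mathcal L$ is a lower bound on $\mathrm{err}$, so it passes to mixtures. We may therefore fix all randomness of a protocol. A deterministic interactive protocol has at most $2^R$ transcripts, and the inputs that give one transcript form a box. This settles the interactive case.

For a parallel protocol we apply the proposition twice. First, split each message tuple of sensors $2,\dots,m$ according to the output. This gives at most $2^{R-R_1+1}$ boxes, so $\mathcal L\gtrsim D_{\rm int}(R-R_1)$ by (1).

Second, rotate $(z_2,\dots,z_m)$ so that $S=\theta_1z_1+\rho z'$. Fix the remaining coordinates, which are independent of $(Y,z_1,z')$. This leaves a two-sensor model with the same $\Delta$. Splitting each message of sensor 1 according to the output gives at most $2^{R_1+1}$ boxes. So $\mathcal L\gtrsim\min(\theta_1^2,\rho^2)4^{-R_1}\ge\theta_2^24^{-R_1}$.

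Since $\theta_2^24^{-R_1}+D_{\rm int}(R-R_1)\ge D_{\rm par}(R)$, the parallel case follows.

### D.2. A Small-Ball Estimate

We turn to the proof of Proposition 8. By flipping signs and fixing the coordinates with $\theta_i=0$, we may assume that all $\theta_i>0$. If only one coordinate remains, there is nothing to prove.

Let $D=D_{\rm int}(R)$, with water level $\lambda\le\theta_2$. For $i\ge2$ put
$$\lambda_i=\min(\theta_i,\lambda),\qquad K_i=\theta_i/\lambda_i,\qquad\nu_i=\lambda_i^2/\lambda^2,\qquad N=\sum_{i\ge2}\nu_i=D/\lambda^2\ge1.$$
Then $\prod_iK_i=2^R$, $K_i^{\nu_i}=K_i$ and $\theta_i^2\le\nu_i\theta_1^2$. Write $\operatorname{Av}(y_i)=\sum_{i\ge2}\nu_iy_i/N$.

**Lemma 9.** *Let $b\in\mathbb R^m$ satisfy $b_i^2\le\nu_ib_1^2$ for $i\ge2$. Let $0<\eta\le\|b\|$ and $H=\{|\langle b,z\rangle|\le\eta\}$. For $i\ge2$, let $T_i=T_i(z_i)\in[0,\infty]$ satisfy $\gamma_1(T_i\le t)\le t$ for all $t\ge0$. Then*
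$$\gamma\Big(H\cap\Big\{\operatorname{Av}\big(\sqrt{K_iT_i}\big)\le\tfrac1{10}\Big\}\Big)\le2^{-R}\gamma(H)/8.$$

*Proof.* We have $\gamma(H)\ge2\eta\phi(1)/\|b\|$. Given $z_2,\dots,z_m$, the probability of $H$ is at most
$$2\eta\phi(0)/|b_1|\le\sqrt{e(1+N)}\,\gamma(H)\le3^N\gamma(H).$$
Next,
$$\mathbf Ee^{-20\sqrt{K_iT_i}}\le\int_0^\infty\frac{y^2}{400K_i}e^{-y}\,dy=\frac1{200K_i}.$$
Since $\nu_i\le1$, Jensen's inequality gives $\mathbf Ee^{-20\nu_i\sqrt{K_iT_i}}\le200^{-\nu_i}/K_i$. By independence and Markov's inequality, the event on the average has probability at most $(e^2/200)^N2^{-R}$. Finally, $(3e^2/200)^N\le1/8$. ∎

### D.3. A Linear Bound

We show that
$$\mathcal J(g)\gtrsim D.\tag5$$
Put $k=\lceil2/\Phi(-21)\rceil$, $\eta=\sqrt D/(10^4k)$ and $H=\{|S|\le\eta\}$. Since $\eta\le\Delta$, we have $\gamma(H)\ge\eta\phi(0)/\Delta$. Let $\mathcal E=\mathbf E(gS)_-$, so that $\mathcal J\ge\Delta\mathcal E$. It suffices to derive a contradiction from
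$$\mathcal E\le\eta\,\gamma(H)/(4k).\tag6$$

Cut axis $i$ into half-open *bins* of length $\eta/(k\theta_i)$. A *cell* is the intersection of a box of the partition with a product of bins. We ignore null cells. Call a cell *wide* if the conditional variance of $S$ on it is at least $\eta^2$. We show that wide cells cover at least $3/4$ of $H$, and also at most $1/2$ of $H$.

**Wide cells cover at least $3/4$ of $H$.** For $z$ in a box $A$ with label $g_A$, and $i\ge2$, define
$$F_i(z)=\gamma_1\{y\in A_i:\ g_Ay\le g_Az_i\},\qquad\ell_i(z)=\gamma_1\big(A_i\cap\text{the bin of }z_i\big).$$
For each box, apply Lemma 9 with $b=\theta$, taking $T_i=F_i$ on $A_i$ and $T_i=\infty$ elsewhere. Summing over the boxes,
$$\operatorname{Av}\big(\sqrt{K_iF_i}\big)>1/10\tag7$$
holds on $H$ outside a set of measure at most $\gamma(H)/8$.

Now fix a box, an index $i$, and the other coordinates $z_{-i}$ within that box. The corresponding section of $H$ meets at most $2k+1\le3k$ bins. On this section, $F_i\le\gamma_1\{y\in A_i:\ g_AS(y,z_{-i})\le\eta\}$. The integral of $1/\ell_i$ over the part of $A_i$ in one bin is at most $1$. Integrating over $z_{-i}$, summing over the boxes and using (6),
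$$\int_H\frac{F_i}{\ell_i}\,d\gamma\le3k\,\gamma(gS\le\eta)\le3k\big(\gamma(H)+\mathcal E/\eta\big)\le6k\,\gamma(H).$$
By Markov's inequality,
$$\operatorname{Av}(F_i/\ell_i)\le48k\tag8$$
holds on $H$ outside a set of measure at most $\gamma(H)/8$.

Where (7) and (8) both hold, Cauchy–Schwarz gives
$$\tfrac1{100}\le\operatorname{Av}(K_i\ell_i)\operatorname{Av}(F_i/\ell_i)\le48k\,\operatorname{Av}(K_i^2\ell_i^2)^{1/2}.$$
On a cell the coordinates are independent, and $z_i$ has density at most $\phi(0)/\ell_i$. Its variance is therefore at least $\ell_i^2/(12\phi(0)^2)\ge\ell_i^2/2$. So the conditional variance of $S$ is at least
$$\frac12\sum_{i\ge2}\theta_i^2\ell_i^2=\frac D2\operatorname{Av}(K_i^2\ell_i^2)\ge\frac{D}{2(4800k)^2}\ge\eta^2,$$
and the cell is wide.

**Wide cells cover at most $1/2$ of $H$.** On a wide cell, each $\theta_iz_i$ has range at most $\eta/k$. Choose coordinates whose contributions to the variance of $S$ sum to a value in $[\eta^2,2\eta^2]$, and condition on the others. Then $gS/\eta=p+U$, where $p$ is a constant and $U$ is a sum of independent centered variables bounded by $1/k$. We have $1\le\mathbf EU^2\le2$, and hence $\mathbf EU^4\le14$.

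With $f(y)=1/(4\pi(1+y^2))$, we claim that
$$\Pr[|p+U|\le1]\le k\,\mathbf E(p+U)_-+\mathbf Ef(p+U).\tag9$$
If $p\ge20$, Markov's and Jensen's inequalities give
$$\Pr[|p+U|\le1]\le\frac{14}{(p-1)^4}\le\frac1{4\pi(3+p^2)}\le\mathbf Ef(p+U).$$
If $p<20$, we use the Berry–Esseen theorem (van Beek, 1972). It states that a sum of independent centered variables $U_i$ with total variance $V$ is within Kolmogorov distance $V^{-3/2}\sum_i\mathbf E|U_i|^3$ of $N(0,V)$. Here that distance is at most $1/k$. So $\Pr[U\le-21]\ge\Phi(-21)-1/k\ge1/k$, and $k\,\mathbf E(p+U)_-\ge1$. This proves (9).

Integrate (9) over all wide cells. Since $f$ is even and $\int f=1/4$, the part of $H$ that they cover has measure at most
$$\frac{k\mathcal E}\eta+\mathbf Ef(S/\eta)\le\frac{\gamma(H)}4+\frac{\eta\phi(0)}{4\Delta}\le\frac{\gamma(H)}2.$$
This contradiction proves (5).

### D.4. An Exponential Bound

Let $D\ge1$, so that $\Delta\ge1$, and put $\kappa=1/4000$. We show that
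$$\Delta\,\mathbf Ee^{-gS}\gtrsim e^{5\kappa^2D}.\tag{10}$$
For a box $A$ of the partition, let $\Omega_A=\{(z,z')\in A^2:|S(z)+S(z')|\le2\}$, and define
$$\Pi(z,z')=\prod_{i=1}^m\cosh\frac{\theta_i(z_i-z_i')}4,\qquad I_A=\iint_{\Omega_A}\Pi\,d\gamma\,d\gamma.$$
We bound $\sum_A\sqrt{I_A}$ from both sides.

**Upper bound.** Write $S=S(z)$ and $S'=S(z')$. Exchanging $z_i$ with $z_i'$ preserves both $\Omega_A$ and $\gamma\otimes\gamma$. Averaging over all such exchanges gives
$$I_A=\iint_{\Omega_A}e^{y/2}\,d\gamma\,d\gamma,\qquad y=g_A(S'-S)/2.$$
By symmetry in $z$ and $z'$, this is at most twice the integral over $y\ge0$. There, both $-g_AS$ and $g_AS'$ are within $1$ of $y$, so $e^{y/2}\le e^{3/2}e^{-g_AS}e^{-|S'|/2}$. Hence $I_A\lesssim\int_Ae^{-gS}d\gamma\int_Ae^{-|S|/2}d\gamma$. By Cauchy–Schwarz,
$$\Big(\sum_A\sqrt{I_A}\Big)^2\lesssim\mathbf Ee^{-gS}\;\mathbf Ee^{-|S|/2}\lesssim\frac{\mathbf Ee^{-gS}}\Delta.\tag{11}$$

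**Lower bound.** Put $\lambda_1=\lambda$, and $s_i^2=1+\kappa^2\lambda_i^2$ for all $i$. Let $Q$ be the law of $(s_i\zeta_i)_i$, where $\zeta\sim\gamma$. In these coordinates $S=\langle b,\zeta\rangle$ with $b_i=s_i\theta_i$. Since $s_1=\max_is_i$, we have $b_i^2\le\nu_ib_1^2$ and $\Delta\le\|b\|\le s_1\Delta$. Thus $H=\{|S|\le1\}$ has $Q(H)\gtrsim1/(s_1\Delta)$.

Each $\zeta_i$ is a multiple of $S$ plus an independent centered Gaussian, so $\mathbf E_Q[\zeta_i^2\mid H]\le1$. Also $\sum_{i\ge1}\lambda_i^2\le2D$. So $H'=H\cap\{\sum_{i\ge1}\lambda_i^2\zeta_i^2\le4D\}$ has $Q(H')\ge Q(H)/2$. On $H'$,
$$\frac{d\gamma}{dQ}=\prod_is_ie^{-\kappa^2\lambda_i^2\zeta_i^2/2}\ge s_1e^{-2\kappa^2D}.$$

Fix $z$, and apply Lemma 9 in the variable $\zeta'$ with $T_i=|\zeta_i-\zeta_i'|$. For all $z'\in H$ outside a set of $Q$-measure at most $\varepsilon_0=2^{-R}Q(H)/8$, we get $\operatorname{Av}(K_iT_i)\ge1/100$.

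We now use the inequality $\ln\cosh y\ge\beta|y|-\beta^2$ for $0\le\beta\le1$. It holds because the Legendre transform of $\ln\cosh$ is $\frac{1+\beta}2\ln(1+\beta)+\frac{1-\beta}2\ln(1-\beta)\le\beta^2$. Take $\beta=\kappa\lambda_i/s_i$ in coordinate $i$, and note that $\theta_i|z_i-z_i'|=s_i\lambda_iK_iT_i$. For the points $z'$ above,
$$\ln\Pi(z,z')\ge\sum_{i\ge2}\Big(\frac\kappa4\lambda_i^2K_iT_i-\kappa^2\lambda_i^2\Big)\ge\Big(\frac\kappa{400}-\kappa^2\Big)D=9\kappa^2D.$$
Since $(A\cap H')^2\subseteq\Omega_A$,
$$I_A\ge s_1^2e^{5\kappa^2D}\,Q(A\cap H')\,\big(Q(A\cap H')-\varepsilon_0\big)_+.$$
Therefore
$$\sum_A\sqrt{I_A}\ge s_1e^{5\kappa^2D/2}\big(Q(H')-2^R\varepsilon_0\big)\gtrsim e^{5\kappa^2D/2}/\Delta.$$
Comparing with (11) proves (10).

By Lemma 5, (10) gives $\mathcal L\ge\frac52\kappa^2D-C$. This is $\gtrsim D$ once $D$ exceeds a universal constant. Below that constant, (5) gives $\mathcal L\gtrsim\ln(1+cD)\gtrsim D$. This proves Proposition 8 and Theorem 1. ∎

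## E. Proof of Theorem 3

By Theorem 1, $\mathcal L(\hat g)\gtrsim D_*(R)$ holds surely in every model. It remains to obtain the sample term, for which we use Assouad's method.

**The models.** Rescale so that $\sigma_i=1$ and $\theta_i\ge0$. Let $\alpha=\varepsilon/\sqrt{\max(n,m/\Delta^2)}$, where $\varepsilon$ is a small constant. Index the models by bits $\omega_i$, one for each even $i$. If $\omega_i=0$, sensor $i$ is unchanged. If $\omega_i=1$, change it as follows.

- If $\theta_i\le4000$, add $\alpha$ to $\mu_i$. Put $d_i=\alpha$.
- If $\theta_i>4000$, multiply $\sigma_i^{-2}$ by $1+\alpha$. Put $d_i=\alpha\theta_i$.

All these models lie in the stated neighborhood. In both cases the weight $\mu_i/\sigma_i^2$ changes by $d_i$. Since $\rho^2/2\le\sum_{i\text{ even}}\theta_i^2\le\Delta^2/2$,
$$V:=\sum_{i\text{ even}}d_i^2\asymp\alpha^2(m+\rho^2)\gtrsim\varepsilon^2\min\Big\{\Delta^2,\frac{m+\rho^2}n\Big\}.$$
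Also $\|\theta^\omega-\theta\|^2\le V\le\varepsilon^2\min(2\Delta^2,m+\rho^2)$. Both $\Delta$ and $\rho$ are $1$-Lipschitz in $\theta$. So $\Delta^2$ and $m+\rho^2$ change by at most constant factors across the models.

**No classifier suits two models.** Let $d^2=d(\omega,\omega')^2=\sum_{i:\,\omega_i\ne\omega_i'}d_i^2$. We claim that every classifier satisfies
$$\mathcal L_\omega(g)+\mathcal L_{\omega'}(g)\gtrsim d^2.\tag{12}$$
Assume $\omega\ne\omega'$, and standardize by model $\omega$. The two Bayes scores are $S=\langle\theta^\omega,z\rangle$ and $S'=S+\langle\xi,z\rangle$. Here $\xi$ is supported on the even coordinates, and $d/\sqrt{1+\alpha}\le\|\xi\|\le d$.

For small $\varepsilon$, the even part of $\theta^\omega$ has norm at most $0.8\|\theta^\omega\|$. Thus $S'=tS-bU$, where $U$ is standard normal and independent of $S$, $t\in[1/2,2]$, and $d/2\le b\le d\le\|\theta^\omega\|$. Put $u=\max(1,b/100)$ and
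$$\mathcal B=\{u\le U\le u+1,\ \ bu/8\le S\le bu/4\}.$$
On $\mathcal B$ we have $S\ge bu/8$ and $S'\le-bu/2$. Bounding the two Gaussian densities from below gives $\gamma(\mathcal B)\gtrsim(b/\Delta)e^{-3u^2}$.

In these coordinates, $\mathcal J_{\omega'}$ is an integral against a centered Gaussian law $\gamma'$ with precisions $1+\beta_i$. We have $|\beta_i|\le\alpha$ and $\|\beta\|\le d/4000\le u/20$. The log-density $\Lambda=\ln(d\gamma'/d\gamma)$ satisfies
$$|\Lambda|\le\|\beta\|^2+|P(z)|,\qquad P(z)=\sum_i\beta_i(z_i^2-1).$$

The event $\mathcal B$ depends only on the projection of $z$ onto a plane, and on $\mathcal B$ that projection has norm at most $3u$. Condition on $\mathcal B$, and replace the projection by an independent standard Gaussian in the plane. The result $\tilde z$ has law $\gamma$, so $\mathbf E|P(\tilde z)|\le\sqrt2\|\beta\|$.

The difference $P(z)-P(\tilde z)$ consists of two quadratic terms in the plane and a cross term that is linear in the independent orthogonal component. Each has expected absolute value $O(\alpha u^2)$. Hence, for small $\varepsilon$,
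$$\mathbf E\big[|\Lambda|\ \big|\ \mathcal B\big]\le u^2/400+\sqrt2\,u/20+C\alpha u^2\le u^2.$$
Jensen's inequality now gives $\int_{\mathcal B}\min(d\gamma,d\gamma')\ge\gamma(\mathcal B)e^{-u^2}$.

At every point of $\mathcal B$, the classifier disagrees in sign with $S$ or with $S'$. Therefore
$$\mathcal J_\omega(g)+\mathcal J_{\omega'}(g)\gtrsim b\sinh(bu/8)\,e^{-4u^2}\gtrsim e^{b^2/10^4}-1.$$
For the last step, the middle expression is $\gtrsim b^2$ if $b\le100$. If $b>100$, then $bu/8=12.5u^2$, and it is $\gtrsim e^{8u^2}$. Lemma 5 and Bernoulli's inequality yield (12).

**Testing.** Draw $\omega$ uniformly, and let $\hat\omega$ minimize $\mathcal L_{\omega'}(\hat g)$ over $\omega'$. By (12), $\mathcal L_\omega(\hat g)\gtrsim d(\omega,\hat\omega)^2$.

For models that differ in one bit, the Kullback–Leibler divergence between the laws of the training set is at most $n\alpha^2\le\varepsilon^2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So each bit of $\hat\omega$ is wrong with probability at least $1/4$, and $d(\omega,\hat\omega)^2$ has mean at least $V/4$.

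Since $d(\omega,\hat\omega)^2\le V$, it is at least $V/8$ with probability at least $1/7$. The same then holds for some fixed $\omega$, which proves Theorem 3. ∎
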